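# Optimal-Error Proactive Fault-Tolerant Aggregation for Privacy-Assured Smart Metering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Smart meters report continually, so privacy should cover a household's whole sequence of readings. The proactive protocol of Won, Ma, Yau, and Rao tolerates failures using one-way reports. When it is calibrated to pure $\epsilon$-differential privacy (DP) over $T$ time slots, its mean square error (MSE) per slot with $w$ failed meters has order $(w+1)T^2/\epsilon^2$. We remove this multiplicative cost of failures by a design called *gain control*, which adds no messages. Suppose that $\epsilon\le1$, that $N$ meters fail independently with probability $p\le1/2$ in each slot, and that a fixed fraction $\gamma\in(0,1)$ of them may collude with a curious aggregator. We prove that the least MSE of any protocol with one-way reports has order**

$$\min\left\{N^2,\ \frac{T^2}{\epsilon^2}+\frac{NpT}{\epsilon^2}\min\Big\{T,\ \ln\Big(2+\frac{\epsilon^2}{pT}\Big)\Big\}\right\},$$

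**and our protocol attains it. For a single slot with $1/N\ll\epsilon^2\ll p\le 1/2$, we divide the earlier MSE by $2/(1-p)$ asymptotically and prove that the resulting constant is optimal. Privacy is information-theoretic, and the protocols assume ideal pairwise keys that connect the honest meters.**

## I. Introduction and Related Work

Demand response needs the total load of a population in real time. It does not need the load profile of any one household, which can disclose the occupants' routines. An aggregation protocol should deliver the total and hide the profiles, even when some reports fail to arrive.

*Reactive* protocols repair failures by further communication, either with the surviving meters [1], [2], [4] or with a helper committee [3]. *Proactive* protocols produce an answer from whichever reports arrive. The binary protocol [8] is proactive, but its bandwidth and error grow with $\log N$. Won, Ma, Yau, and Rao [21] removed this dependence by having meters deposit *future ciphertexts* ahead of time.

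The main theorem of [21] gives $2\epsilon_0$-DP for one slot. One $\epsilon_0$ pays for the released sum. The other pays for what the aggregator learns by comparing a meter's current and future ciphertexts. Over $T$ slots, the guarantee composes to $2T\epsilon_0$. With readings scaled to $[-1,1]$, no colluders, and the best division of a total budget $\epsilon$, the MSE per slot is

$$8T^2\big(1+(Np)^{1/3}\big)^3/\epsilon^2. \tag{1}$$

Thus every failed meter costs as much, in order, as the entire noise of a trusted curator.

Later work improves on (1) in some respects. Vithana *et al.* [20] optimize correlated Gaussian noise under dropouts and collusion. Their guarantee is $(\epsilon,\delta)$-DP, and their converse concerns Gaussian noise with linear decoding. Pathegama *et al.* [17] approach the curator's error under pure DP, but without failures. In the local model, pure DP for $T$ values needs noise of only $O(\sqrt T/\epsilon)$ per value [5], [10], even online [15]. That noise is paid by all $N$ meters. It also depends on the readings, so it cannot be deposited directly in a future ciphertext.

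Our **main contribution** is a proactive protocol whose error is optimal in order. Write $w=Np$ and

$$J=\min\{T,\ \ln(2+\epsilon^2/(pT))\}.$$

The factor $J$ is bounded by a constant whenever $pT\ge\epsilon^2$.

- Compared with [21], the privacy loss caused by future ciphertexts is reduced from linear in $T$ to a square-root term plus a second-order term (Theorem 1). Privacy remains pure and the messages have the same form. For $\epsilon\le1$, the MSE falls from $O((w+1)T^2/\epsilon^2)$ to $O((T^2+wTJ)/\epsilon^2)$.
- For $\epsilon\le1$, $p\le1/2$, and a fixed positive fraction of colluders, this error, capped at order $N^2$, is optimal, *including the factor $J$* (Theorem 2). The lower bound allows biased and nonlinear estimates, any correlated setup, and any interaction between slots.

TABLE I: Protocols with one-way reports. Privacy covers all $T$ readings of a meter, $\epsilon\le1$, and the colluding fraction is fixed.

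| Scheme | Privacy | MSE per slot |
|---|---|---|
| Local randomizers [10], [15] | $\epsilon$ | $O(NT/\epsilon^2)$ |
| Future ciphertexts [21] | $\epsilon$ | $O((w+1)T^2/\epsilon^2)$ |
| Correlated Gaussian noise [20], standard calibration | $(\epsilon,\delta)$ | $O((w+1)T\ln(1/\delta)/\epsilon^2)$ |
| **This paper** | $\epsilon$ | $O((T^2+wTJ)/\epsilon^2)$ |
| **This paper** | $(\epsilon,\delta)$ | $O((T\ln(1/\delta)+wTJ)/\epsilon^2)$ |

Our **other contributions** are the approximate-DP bound in the last row, and an improvement in the single-slot setting of [21] itself. When $1/N\ll\epsilon^2\ll p\le1/2$, we show that the optimal MSE is $(4+o(1))Np(1-p)/\epsilon^2$, whereas (1) is $(8+o(1))Np/\epsilon^2$ (Theorem 3).

We use several earlier ideas. The masks and noise shares come from [1], and future ciphertexts from [21]. Obtaining pure DP by confining a likelihood ratio appears in [5], [15]. Martingale analysis and online tracking of privacy loss appear in privacy filters [18], [19]. Gain control confines the ratio online while keeping each report unbiased and close to a reading plus *precommitted* noise. Our lower bounds use the evaluation of one transcript on many subsets [9], [12], packing [13], and the fingerprinting identity [6].

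## II. Preliminaries

### A. Differential privacy

**Definition 1.** *Two datasets are neighbors if they differ only in the readings $x_i=(x_{i,1},\dots,x_{i,T})$ of one honest meter. An output $V$ is $(\epsilon,\delta)$-DP if $\Pr_x(V\in U)\le e^\epsilon\Pr_{x'}(V\in U)+\delta$ for all neighbors $x,x'$ and events $U$. It is $\epsilon$-DP, or pure, if $\delta=0$.*

For $T=1$ this is the notion used in [21]. We also use advanced composition [11]: a sequence of $T$ mechanisms, each $\epsilon_0$-DP, is $\big(\epsilon_0\sqrt{2T\ln(1/\delta)}+T\epsilon_0(e^{\epsilon_0}-1),\delta\big)$-DP.

### B. Distributed Laplace noise

The distribution $Lap(\lambda)$ has density $e^{-|z|/\lambda}/(2\lambda)$ and variance $2\lambda^2$. Adding it to a value of sensitivity $\Gamma$ gives $(\Gamma/\lambda)$-DP. An *$h$-share* of $Lap(\lambda)$ is the difference of two independent gamma variables with shape $1/h$ and scale $\lambda$. The sum of $h$ independent $h$-shares is $Lap(\lambda)$ [14, Proposition 2.4.1].

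### C. Information in a private output

Hoeffding's lemma states that if $X$ lies in an interval of length $b$, then $\ln \mathbb E e^{\theta X}\le\theta\,\mathbb EX+\theta^2b^2/8$. The following consequence is standard (cf. [7]).

**Lemma 1.** *Let $u\in\{\pm1\}^T$ have independent coordinates. Suppose that the conditional laws of $V$ given any two values of $u$ are within a factor $e^b$. Then, almost surely,*

$$\sum_t\big(\mathbb E[u_t\mid V]-\mathbb Eu_t\big)^2\le\min\{2b,\ b^2/4\}.$$

*Proof:* Given $V$, let $X(u)$ be the log ratio of posterior to prior. It lies in an interval of length $b$ that contains zero. Its posterior mean is the relative entropy $D$, so $D\le b$. The posterior mean of $e^{-X}$ is one, so Hoeffding's lemma gives $D\le b^2/8$. Since the prior is a product, $D$ is at least the sum of the marginal relative entropies. Pinsker's inequality for each marginal bounds the displayed sum by $2D$. ■

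## III. System Model and Problem Definition

### A. Problem definition

There are $N$ meters and a known number $T$ of slots. Readings are fixed in advance, revealed one slot at a time, and scaled so that $x_{i,t}\in[-1,1]$. For readings in $[0,GS_f]$, multiply each MSE below by $GS_f^2/4$.

In slot $t$, each report is lost independently with probability $p\in(0,1/2]$. Put $q=1-p$, and let $S_t$ be the set of meters whose reports arrive. The aggregator outputs $A_t$, with error $e_t=A_t-\sum_{i\in S_t}x_{i,t}$. The MSE of a protocol is

$$\mathcal E=\sup_x\frac1T\sum_{t=1}^T\mathbb E\,e_t^2 .$$

Our upper bounds hold for each slot separately.

### B. Trust model

Parties are semi-honest. The aggregator may collude with any fixed set $C$ of at most $\gamma N$ meters, where $0\le\gamma<1$. The coalition's *view* contains its members' states at all times, the sets $S_t$, and every message sent to it, including reports that missed their deadline. A protocol is $\epsilon$-DP if every such view is.

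If messages do not depend on earlier failures, including late reports amounts to requiring privacy of the failure-free run.

### C. Network model

A *one-way protocol* begins with arbitrarily correlated states, which contain all coins and are independent of the readings. In slot $t$, meter $i$ sends one report, computed from its state and $x_{i,t}$. The output $A_t$ is computed from the aggregator's state, $S_t$, and the reports from $S_t$. Between slots, the parties may communicate freely.

We write $\mathcal E^*$ for the infimum of $\mathcal E$ over one-way $\epsilon$-DP protocols.

## IV. Protocol Description and Analysis

### A. Initial setup

As in [21], we describe the protocol with real-valued noise and modular encryption. The modulus is $6N$. In each slot, each pair of partner meters shares an independent uniform pad in $\mathbb R/6N\mathbb Z$, which one adds and the other subtracts. Let $r_{i,t}$ be the signed sum of meter $i$'s pads, so that $\sum_i r_{i,t}=0$. If the pads are pseudorandom, the guarantees become computational.

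We assume that the partner graph on the honest meters is connected. A complete graph always satisfies this, and suitable random graphs of logarithmic degree do so with high probability [2]. Each meter also draws independent $h$-shares $\hat G_{i,t}$ of $Lap(\lambda_1)$, where $h=N-\lfloor\gamma N\rfloor$.

### B. Secure aggregation with future ciphertexts

Meter $i$ forms the current and future ciphertexts

$$c_{i,t}=v_{i,t}+\hat G_{i,t}+r_{i,t},\qquad \hat c_{i,t}=\hat v_{i,t}+\hat G_{i,t}+r_{i,t}\pmod{6N}.$$

Here $\hat v_{i,t}$ does not depend on any reading. The protocol of [21] takes $v_{i,t}=x_{i,t}$ and lets $\hat v_{i,t}$ be Laplace noise.

Future ciphertexts are buffered as in [21]. Our error bounds assume that the buffer covers each outage, which is certain if all $T$ future ciphertexts are deposited at setup.

**Decryption.** The aggregator computes $\sum_{i\in S_t}c_{i,t}+\sum_{i\notin S_t}\hat c_{i,t}$, takes its representative in $[-3N,3N)$, and clips it to $[-N,N]$. Then

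$$|e_t|\le\min\{2N,|E_t|\},\qquad E_t=\sum_{i\in S_t}(v_{i,t}-x_{i,t})+\sum_{i\notin S_t}\hat v_{i,t}+\sum_i\hat G_{i,t}. \tag{2}$$

Indeed, clipping ensures $|e_t|\le2N$. If $|E_t|<2N$, no wrap-around occurs and clipping can only reduce the error. The last sum in (2) has variance $2\lambda_1^2N/h\le2\lambda_1^2/(1-\gamma)$.

**Lemma 2.** *Suppose that each meter uses its own independent coins to generate a transcript $y_i$ with these properties:*

1. *The map $x_i\mapsto y_i$ is $\beta$-DP.*
2. *Each $v_{i,t}-\hat v_{i,t}$ is a function of $y_i$.*
3. *Each $v_{i,t}$ is a function of $(x_i,y_i)$, and changes by at most $\Gamma$ when $x_i$ changes with $y_i$ fixed.*

*Then the protocol is $(\beta+T\Gamma/\lambda_1)$-DP.*

*Proof:* Let $H$ be the set of honest meters, and subtract the pads known to the coalition. The remaining masks are uniform among vectors on $H$ that sum to zero, because the pads on a spanning tree can produce any such vector. Hence the honest current ciphertexts in slot $t$ are uniform subject to their sum being

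$$z_t=\sum_{i\in H}(v_{i,t}+\hat G_{i,t}).$$

By property 2, the future ciphertexts follow from the current ones and $y_H=(y_i)_{i\in H}$. So the view can be simulated from $(y_H,z)$.

The first component is $\beta$-DP. Given $y_H$, each $z_t$ is a value of sensitivity $\Gamma$ plus independent noise. This noise contains a $Lap(\lambda_1)$ summand because $|H|\ge h$. Thus $z$ is conditionally $(T\Gamma/\lambda_1)$-DP, and the two losses add. ■

### C. Gain control

Each meter multiplies its reading by a *gain* $g_t$. The gain normally stays near one, but approaches zero if the meter's realized privacy loss becomes large. Simply stopping at a threshold would bias the reports, and such biases can add coherently over $N$ meters. We instead make the gain a martingale.

Choose $\eta\in(0,1]$ and $\lambda_2>0$, and put

$$L=\ln(2+2/\eta),\qquad s=\frac{1+\eta}{\lambda_2},\qquad\theta=\frac1s\sqrt{\frac{2L}{T}}.$$

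For $a\ge0$ and $Z\sim Lap(1)$, define

$$\psi(\tau,a)=\ln\mathbb E\,e^{\tau(|Z+a|-|Z|)}=\ln\frac{(\tau+1)e^{\tau a}+\tau e^{-(\tau+1)a}}{2\tau+1},$$

with the value at $\tau=-1/2$ given by continuity.

We omit the meter index. The meter draws independent $\xi_t\sim Lap(\lambda_2)$ in advance and uses $\hat v_t=-\xi_t$. It keeps two numbers, initially $\Phi_0^+=\Phi_0^-=1$, and in slot $t$ computes

$$
\begin{aligned}
g_t&=1+\eta-\tfrac\eta2(\Phi^+_{t-1}+\Phi^-_{t-1}),& v_t&=g_tx_t,\qquad y_t=v_t+\xi_t,\\
\ell_t&=(|y_t|-|y_t-v_t|)/\lambda_2,& a_t&=|v_t|/\lambda_2,\\
\Phi_t^\pm&=\Phi_{t-1}^\pm\exp\big(\pm\theta\ell_t-\psi(\pm\theta,a_t)\big).
\end{aligned}
$$

These updates run whether or not the report arrives. A meter that takes no reading uses $x_t=0$. The rules define $g_t$ as a function of $(x_{<t},y_{<t})$ for every $x\in[-1,1]^T$ and $y\in\mathbb R^T$.

**Lemma 3.** *If $T\ge8L$, then:*

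*(a) $0\le g_t\le1+\eta$ for all $x$, $y$, and $t\le T+1$.*

*(b) For every fixed $x$, $\mathbb Eg_t=1$ and $\operatorname{Var}g_t\le\eta$.*

*(c) The map $x\mapsto y$ is $\beta$-DP, where $\beta=2s\sqrt{2TL}+Ts^2/2$.*

*Proof:* (a) The upper bound holds because $\Phi^\pm>0$. For the lower bound we use induction from $g_1=1$. The hypothesis on $T$ says that $2\theta s\le1$. Both $|\ell_t|\le a_t$ and $|\psi(\pm\theta,a_t)|\le\theta a_t$ hold. If $g_t\ge0$, each $\Phi^\pm$ is therefore multiplied by at most

$$e^{2\theta a_t}\le e^{2\theta sg_t/(1+\eta)}\le e^{g_t/(1+\eta)}.$$

Using $(1-u)e^u\le1$, we obtain

$$1+\eta-g_{t+1}\le(1+\eta-g_t)\,e^{g_t/(1+\eta)}\le1+\eta .$$

(b) Given the past, $\ell_t$ has the law of $|Z+a_t|-|Z|$. So $\Phi^+$ and $\Phi^-$ are martingales of mean one, and $\mathbb Eg_t=1$. By (a), $\mathbb Eg_t^2\le(1+\eta)\mathbb Eg_t=1+\eta$.

(c) Let $f$ be the density of $Lap(\lambda_2)$. The transcript has density $P_x(y)=\prod_tf(y_t-v_t)$. Against the fixed density $Q(y)=\prod_tf(y_t)$, we have $\ln(P_x(y)/Q(y))=\sum_t\ell_t$.

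Put $d_t=\mathbb E(|Z+a_t|-|Z|)=a_t+e^{-a_t}-1$. Since $a_t\le s$, we have $0\le d_t\le s^2/2$. Hoeffding's lemma gives $\psi(\pm\theta,a_t)\le\pm\theta d_t+\theta^2s^2/2$. Also, $g_{T+1}\ge0$ implies $\Phi_T^\pm\le e^L$. Together these give

$$\pm\theta\sum_t(\ell_t-d_t)\le L+T\theta^2s^2/2=2L .$$

Consequently, for every $x$ and $y$,

$$-s\sqrt{2TL}\ \le\ \ln\frac{P_x(y)}{Q(y)}\ \le\ s\sqrt{2TL}+\frac{Ts^2}2 .$$

This interval has length $\beta$, which proves (c). ■

### D. Privacy and error analysis

**Theorem 1.** *Under the setup of Sec. IV-A, let $0<\eta\le1$ and $T\ge8L$. The protocol with gain control provides pure $\epsilon$-DP over all $T$ slots, with*

$$\epsilon=\frac{2(1+\eta)T}{\lambda_1}+2s\sqrt{2TL}+\frac{Ts^2}{2}.$$

*In a slot with $w$ failed meters, chosen independently of the protocol's coins and covered by the buffer,*

$$\mathbb E\,e_t^2\le\frac{2\lambda_1^2}{1-\gamma}+2w\lambda_2^2+\eta N. \tag{3}$$

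*Proof:* By Lemma 3, Lemma 2 applies with $v_t-\hat v_t=y_t$ and $\Gamma=2(1+\eta)$. In (2), a working meter contributes $(g_{i,t}-1)x_{i,t}$ and a failed meter contributes $-\xi_{i,t}$. These contributions are independent across meters and independent of the noise shares. They have mean zero and variances at most $\eta$ and $2\lambda_2^2$, respectively. ■

To compare with the theorem of [21], use its noise scales $\lambda_1=\lambda_2=2/\epsilon_0$ and take $\eta=1/N$. The variance bound increases by only one, while the privacy loss changes from $2T\epsilon_0$ to

$$(1+\eta)T\epsilon_0+(1+\eta)\epsilon_0\sqrt{2TL}+(1+\eta)^2T\epsilon_0^2/8 .$$

This is $(1+o(1))T\epsilon_0$ when $N\to\infty$, $\epsilon_0\to0$, and $T/\ln N\to\infty$. The guarantee applies to the period as a whole. Since gains depend on past readings, we do not claim a smaller loss for an individual reading.

### E. Error optimization by failure probability

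Write $\kappa=pT/\epsilon^2$, so that $J=\min\{T,\ln(2+1/\kappa)\}\ge\ln2$.

**Corollary 1.** *For $\epsilon\le1$, there is a one-way $\epsilon$-DP protocol with*

$$\mathcal E=O\Big(\min\Big\{N^2,\ \frac{T^2}{(1-\gamma)\epsilon^2}+N\kappa J\Big\}\Big).$$

*For $0<\delta\le1/e$, there is an $(\epsilon,\delta)$-DP protocol with the same bound, except that $T^2$ is replaced by $T\ln(1/\delta)$.*

*Proof:* Use the complete partner graph and deposit all future ciphertexts at setup. Take $\eta=\min\{1,\kappa\}$, so that $L\le2\ln(2+1/\kappa)$, and take $\lambda_1=8T/\epsilon$. The first part of the privacy loss is then at most $\epsilon/2$.

If $T\ge8L$, take $s=\epsilon/(8\sqrt{TL})$. Then $\beta\le\epsilon/2$ and $\lambda_2\le16\sqrt{TL}/\epsilon$. The last two terms of (3) average to at most $512N\kappa L+N\kappa=O(N\kappa J)$.

If $T<8L$, then $T\le16J$. Use $g_t\equiv1$ and $\lambda_2=4T/\epsilon$ in Lemma 2. Failures contribute $32N\kappa T=O(N\kappa J)$. In both cases, (2) also gives $\mathcal E\le4N^2$.

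For approximate DP, take $\lambda_1=16\sqrt{2T\ln(1/\delta)}/\epsilon$. Since $\Gamma\le4$, advanced composition makes $z$ in the proof of Lemma 2 conditionally $(\epsilon/2,\delta)$-DP. ■

Fault tolerance can even be asymptotically free. Suppose that $\epsilon\le1$, $N\to\infty$, and $(w+1)\ln N=o(T)$. Take $\eta=1/N$ and let $\beta/\epsilon\to0$ slowly enough. Then (3) becomes $(8+o(1))T^2/((1-\gamma)\epsilon^2)$, the error of the distributed Laplace mechanism without fault tolerance.

## V. Optimality of the Error

Throughout this section, we fix a one-way $\epsilon$-DP protocol with $\epsilon\le1$ and finite MSE $\mathcal E$.

### A. Probing the aggregator

An aggregator that holds all reports of slot $t$ can compute its output $A_t(S)$ for every set $S$. Let $\mathbb E_S$ average over a fresh set with the law of $S_t$, keeping everything else fixed. Define

$$\bar A_t=\mathbb E_SA_t(S),\qquad A^-_{i,t}=\mathbb E_S[A_t(S)\mid i\notin S],\qquad D_{i,t}=\mathbb E_S[A_t(S)\mid i\in S]-A^-_{i,t}.$$

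Each $D_{i,t}$ is a function of the view, and

$$\bar A_t=A^-_{i,t}+qD_{i,t},\quad\text{where } A^-_{i,t}\text{ does not depend on }x_{i,t}. \tag{4}$$

The functions $(\mathbf 1_{i\in S}-q)/\sqrt{pq}$ are orthonormal. The corresponding coefficients of $e_t(S)$ are $\sqrt{pq}\,(D_{i,t}-x_{i,t})$. By Bessel's inequality, under any distribution of readings,

$$\sum_{i,t}\mathbb E(D_{i,t}-x_{i,t})^2\le\frac{T\mathcal E}{pq}. \tag{5}$$

### B. The separate costs of privacy and failures

**Lemma 4.** $\mathcal E\ge\frac1{32}\min\{N,\,T/(16\epsilon)\}^2$.

*Proof:* Let $k=\min\{N,\max\{1,\lfloor T/(8\epsilon)\rfloor\}\}$. Give $k$ meters the same uniform vector $u\in\{\pm1\}^T$, and give the others zero. Lemma 1 applies to the view with $b=k\epsilon$. Either $b\le1$ or $b\le T/8$, so its bound is at most $T/4$. By Cauchy–Schwarz, any guesses $\hat u_t\in\{\pm1\}$ satisfy $\sum_t\mathbb E\hat u_tu_t\le T/2$. They are thus wrong with average probability at least $1/4$.

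Let $\hat u_t$ be the sign of $A_t(S)$, where $S$ is drawn conditionally on containing at least half of the $k$ meters. The conditioning event has probability at least $1/2$, and a wrong sign implies an error of at least $k/2$. Hence $\mathcal E\ge\frac12\cdot\frac14\cdot\frac{k^2}4$. Finally, $k\ge\min\{N,T/(16\epsilon)\}$. ■

**Lemma 5.** *If $\mathcal E\le N^2/200$, then $\mathcal E\ge NpqT/(4\epsilon^2)\ge N\kappa/8$.*

*Proof:* Draw $\mu_1,\dots,\mu_T$ independently and uniformly from $[-1,1]$. Given $\mu$, draw independent signs $x_{i,t}$ with means $\mu_t$. Let $F_t(m)=\mathbb E[A_t\mid\mu_t=m]$. Differentiating the product law gives

$$(1-m^2)F_t'(m)=\mathbb E\Big[A_t\sum_i(x_{i,t}-m)\ \Big|\ \mu_t=m\Big].$$

Integrating by parts, we get

$$\mathbb E\Big[A_t\sum_i(x_{i,t}-\mu_t)\Big]=2\,\mathbb E[\mu_tA_t]\ge\frac{2qN}3-2\sqrt{\mathbb Ee_t^2/3}.$$

Sum over $t$, use (4), and note that $2\sqrt{\mathcal E/3}\le qN/6$. This gives

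$$\sum_{i,t}\mathbb E[D_{i,t}(x_{i,t}-\mu_t)]\ge NT/2. \tag{6}$$

Let $V$ be the view and put $b_{i,t}=\mathbb E[x_{i,t}-\mu_t\mid V,\mu,x_{-i}]$, where $x_{-i}$ denotes the other meters' readings. Lemma 1 gives $\sum_tb_{i,t}^2\le\epsilon^2/4$. The left side of (6) equals $\sum_{i,t}\mathbb E[D_{i,t}b_{i,t}]$. Moreover, $\mathbb E[x_{i,t}b_{i,t}]=\mathbb Eb_{i,t}^2$, because $\mathbb E[\mu_tb_{i,t}]=0$. Writing $D=x+(D-x)$ and using (5), we obtain

$$\frac{NT}2\le\frac{N\epsilon^2}4+\frac\epsilon2\sqrt{\frac{NT\mathcal E}{pq}} .$$

Since $\epsilon^2\le T$, the claim follows. ■

### C. The logarithmic factor

We now show that an accurate protocol implicitly contains a gain that is close to one, and that such a gain forces additional noise.

**Lemma 6.** *Let $u_1,\dots,u_T$ be independent uniform signs, and let $Y_t=a_t+g_tu_t$, where $u_t$ is independent of $(u_{<t},Y_{<t},a_t,g_t)$. Suppose that $u\mapsto Y$ is $\epsilon$-DP under arbitrary changes of $u$, with $\epsilon\le1$, and that for some $\sigma,\nu>0$,*

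$$\frac1T\sum_t\mathbb E(Y_t-u_t)^2\le\sigma^2,\qquad\frac1T\sum_t\mathbb E(g_t-1)^2\le\nu .$$

*If $0<\Lambda\le\min\{T,\ln(1/\nu)-7\}$, then $2\sigma+4\ge\sqrt{T\Lambda}/(24\epsilon)$.*

*Proof:* Put $K=2\sigma+4$ and $\vartheta=\sqrt{\Lambda/T}\le1$. Let $\phi(y)$ be $\vartheta y/K$ clipped to $[-\vartheta,\vartheta]$, and define

$$M_t=\prod_{\tau\le t}\big(1+u_\tau\phi(Y_\tau)\big)\ge0,\qquad W_t=\{|Y_t|\le2\sigma+1\}.$$

Chebyshev's inequality gives $\sum_t\Pr(W_t)\ge3T/4$.

By privacy, replacing $u$ with an independent copy while keeping $Y$ changes the expectation of any nonnegative function of $(u,Y)$ by a factor of at most $e^\epsilon$ in either direction. After this replacement and given $Y$, each $M_t$ has mean one and second moment at most $(1+\vartheta^2)^T\le e^\Lambda$. Therefore

$$\mathbb EM_T\le e^\epsilon,\qquad\mathbb E[M_{t-1}\mathbf 1_{W_t}]\ge e^{-1}\Pr(W_t),\qquad\mathbb EM_{t-1}^2\le e^{1+\Lambda}. \tag{7}$$

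Averaging over $u_t$ shows that $\mathbb EM_t-\mathbb EM_{t-1}=\mathbb E[M_{t-1}\Delta_t]$, where $\Delta_t=\frac12(\phi(a_t+g_t)-\phi(a_t-g_t))$. We claim that

$$\Delta_t\ge\frac\vartheta K\Big(\frac12\mathbf 1_{W_t}-|g_t-1|\Big).$$

There are three cases.

- If $W_t$ holds and $|g_t-1|\le1/2$, then $|a_t\pm g_t|\le K$, so $\Delta_t=\vartheta g_t/K\ge\vartheta/(2K)$.
- In all other cases with $g_t\ge0$, we have $\Delta_t\ge0$ and the right side is nonpositive.
- If $g_t<0$, the Lipschitz bound on $\phi$ gives $\Delta_t\ge\vartheta g_t/K=(\vartheta/K)(1-|g_t-1|)$.

Summing over $t$ and applying (7) and Cauchy–Schwarz,

$$2\epsilon\ge e^\epsilon-1\ge\frac{\vartheta T}K\Big(\frac3{8e}-\sqrt{e^{1+\Lambda}\nu}\Big)\ge\frac{\vartheta T}K\Big(\frac3{8e}-e^{-3}\Big)\ge\frac{\sqrt{T\Lambda}}{12K}.\qquad■$$

**Lemma 7.** *If $\gamma>0$, the protocol yields variables that satisfy the assumptions of Lemma 6 with $\sigma^2=4\mathcal E/(Np)$ and $\nu=8\mathcal E/(\gamma N)$.*

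*Proof:* Let all readings be independent uniform signs. Consider a coalition $C$ of $m=\lfloor\gamma N\rfloor$ meters and a meter $i\notin C$, and set $u_t=x_{i,t}$. The coalition can recompute its slot-$t$ reports for any readings of its own in that slot. It can therefore compute $Y_t$, the average of $D_{i,t}$ over these readings. So $u\mapsto Y$ is $\epsilon$-DP.

Write $Y_t=a_t+g_tu_t$, where $a_t$ and $g_t$ depend only on the history before slot $t$ and the other meters' slot-$t$ readings. The independence assumption then holds.

Fix that history, and expand the average error in the slot-$t$ readings:

$$\bar A_t-q\sum_jx_{j,t}=\sum_{U\subseteq\{1,\dots,N\}}\hat e_U\prod_{j\in U}x_{j,t}.$$

By (4),

$$q(g_t-1)=\sum_{U:\ i\in U,\ U\cap C=\emptyset}\hat e_U\prod_{j\in U\setminus\{i\}}x_{j,t}.$$

Choose $(i,C)$ uniformly, by first choosing the set $C\cup\{i\}$ and then choosing $i$ within it. A fixed $U$ occurs in the last sum only if it meets this set in exactly one element and that element is $i$. This has probability at most $1/(m+1)\le1/(\gamma N)$.

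By Parseval's identity and Jensen's inequality, the average of $\mathbb E(g_t-1)^2$ over $t$ and $(i,C)$ is at most $\mathcal E/(q^2\gamma N)\le\nu/2$. By Jensen's inequality and (5), the same average of $\mathbb E(Y_t-u_t)^2$ is at most $\mathcal E/(Npq)\le\sigma^2/2$. Dividing these quantities by $\nu$ and $\sigma^2$ and adding shows that some pair $(i,C)$ meets both required bounds. ■

### D. The optimal error

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that, for all $N,T\ge1$, $0<\epsilon\le1$, $0<p\le1/2$, and $0<\gamma<1$,*

$$c_1\gamma R\ \le\ \mathcal E^*\ \le\ \frac{c_2R}{1-\gamma},\qquad R=\min\Big\{N^2,\ \frac{T^2+NpTJ}{\epsilon^2}\Big\}.$$

*Proof:* The upper bound is Corollary 1. For the lower bound, we may assume $\mathcal E\le N^2/200$. In view of Lemma 4, it suffices to show $\mathcal E=\Omega(\gamma N\kappa J)$.

If $\kappa>1$, then $J\le\ln3$ and Lemma 5 suffices. Let $\kappa\le1$, and take $\sigma,\nu$ from Lemma 7. Note that $J\le\ln3+\ln(1/\kappa)$, which implies $\sqrt\kappa\,J\le2$.

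If $\nu\ge e^{-8}\sqrt\kappa$, then $\mathcal E=\gamma N\nu/8\ge e^{-8}\gamma N\kappa J/16$.

Otherwise, $\ln(1/\nu)-7>1+\frac12\ln(1/\kappa)\ge J/2$, so Lemma 6 applies with $\Lambda=J/2$. Lemma 5 gives $\sigma^2\ge1/2$, and hence $2\sigma+4\le8\sigma$. It follows that $\sigma\ge\sqrt{TJ/2}/(192\epsilon)$, so $\mathcal E=Np\sigma^2/4=\Omega(N\kappa J)$. ■

### E. The exact constant for a single slot

For $T=1$, Theorem 2 shows that (1) has the right order whenever it is below $N^2$. Its constant can still be improved. In the local model, the best unbiased estimate of one reading has variance $(4+o(1))/\epsilon^2$ as $\epsilon\to0$ [16], half that of Laplace noise. We achieve this constant while paying essentially only for the failed meters.

**Theorem 3.** *Let $T=1$ and fix $\gamma\in[0,1)$. If $p\le1/2$, $N\epsilon^2\to\infty$, and $p/\epsilon^2\to\infty$, then*

$$\mathcal E^*=(4+o(1))\,\frac{Np(1-p)}{\epsilon^2}.$$

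*Proof:* The assumptions imply $\epsilon\to0$ and $Np\to\infty$.

*Upper bound.* For $\rho\in(0,1)$, put $\lambda=2/((1-\rho)\epsilon)$ and $K=1/(1-e^{-\rho})\le1+1/\rho$. Let $\varphi$ be the odd function with $\varphi(y)=y$ on $[0,1]$ and

$$\varphi(y)=1+K\min\{y-1,\rho\lambda\}\quad\text{for }y>1.$$

It is nondecreasing and $K$-Lipschitz, and $|\varphi|\le1+(1+\rho)\lambda$.

A meter draws $\xi\sim Lap(\lambda)$, sets $y=x+\xi$, and uses

$$v=\varphi(y)-q\varphi(\xi),\qquad\hat v=-q\varphi(\xi)$$

in the protocol of Sec. IV-B. Since $\xi=y-x$, Lemma 2 applies with $\beta=(1-\rho)\epsilon$ and $\Gamma=2K$. Taking $\lambda_1=2K/(\rho\epsilon)$ gives $\epsilon$-DP.

Given $y>1$, the excess $y-1$ is exponential with mean $\lambda$. So $K\min\{y-1,\rho\lambda\}$ also has conditional mean $\lambda$. The same argument applies when $y<-1$. Hence $\mathbb E\varphi(x+\xi)=x$ for all $x\in[-1,1]$.

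The meter's contribution to (2), apart from its noise share, is

$$\mathbf 1_{i\in S}\,\big(\varphi(x+\xi)-\varphi(\xi)-x\big)+(\mathbf 1_{i\in S}-q)\,\varphi(\xi).$$

It has mean zero, and the first term is at most $K$ in absolute value. By independence across meters,

$$\mathcal E\le\frac{8K^2}{(1-\gamma)\rho^2\epsilon^2}+N\Big(K+\sqrt{pq}\,\big(1+(1+\rho)\lambda\big)\Big)^2 .$$

Let $\rho\to0$ so slowly that $\rho^4Np\to\infty$ and $\rho^2p/\epsilon^2\to\infty$. The right side is then $(4+o(1))Npq/\epsilon^2$.

*Lower bound.* Let the readings be independent signs of mean $m$, and let $F(m)=\mathbb EA_1$. By (4),

$$F'(m)=\frac q2\sum_i\big(\mathbb E[D_{i,1}\mid x_{i,1}=1]-\mathbb E[D_{i,1}\mid x_{i,1}=-1]\big).$$

By privacy, the two conditional densities of $D_{i,1}$ differ by at most $e^\epsilon-1$ times the smaller one. Each summand is therefore at most $(e^\epsilon-1)\mathbb E|D_{i,1}|$. By (5), $\sum_i\mathbb E|D_{i,1}|\le N(1+\sqrt{\mathcal E/(Npq)})$. Accuracy gives $F(1)-F(-1)\ge2qN-2\sqrt{\mathcal E}$. Integrating $F'$ over $[-1,1]$ yields

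$$1-\frac{\sqrt{\mathcal E}}{qN}\le\frac{e^\epsilon-1}2\Big(1+\sqrt{\frac{\mathcal E}{Npq}}\Big).$$

We may assume $\mathcal E\le4Npq/\epsilon^2$. Then the left side tends to one, because $N\epsilon^2\to\infty$. This gives $\mathcal E\ge(4-o(1))Npq/\epsilon^2$. ■

## VI. Evaluation

We evaluate the proved formulas for one day of per-minute readings ($T=1440$), with $N=10^6$, $p=10^{-3}$, $\gamma=0$, and $\epsilon=1$ for the whole day. For gain control we take $\eta=0.01$, $\lambda_1=8727$, and $\lambda_2=379$. The two parts of the privacy loss in Theorem 1 are then below $1/3$ and $2/3$.

| Protocol | Root MSE | Share of the range $2N$ |
|---|---|---|
| [21] with its optimal budget division, from (1) | about 148,600 | 7.4% |
| Gain control, from (3) | below 21,000 | below 1.05% |
| Laplace mechanism without fault tolerance | about 4,073 | 0.2% |

Gain control reduces the root MSE by a factor of more than seven at the same privacy level and bandwidth. A large population is needed for any such guarantee: by Lemma 4, no protocol has error $o(N)$ unless $N\gg T/\epsilon$.

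## VII. Conclusion

Gain control lets meters commit to their recovery noise in advance, while that noise grows essentially as the square root of the protected period under pure DP. For $\epsilon\le1$, $p\le1/2$, and a fixed positive fraction of colluders, the resulting error is optimal up to a constant factor among all one-way protocols. For one slot with $1/N\ll\epsilon^2\ll p$, we also determined the leading constant. Our proof that the factor $J$ is necessary uses collusion. Whether it is necessary without colluders remains open, as does the optimal error for $\epsilon>1$.
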